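\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf On the creation and loss of equilibria\\ in scenario-based generalized games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that an unseen coupling constraint creates a new equilibrium in a game with $n$ variables and $K$ sampled constraints. We show that it is certified by the number $s$ of samples that touch the current set of generalized Nash equilibria: with high confidence it is at most $s/K$ plus an explicit margin. No monotonicity, uniqueness or non-degeneracy is needed, and in fixed dimension both the leading term and the order of the margin are optimal. The same count was introduced, for variational equilibria of monotone games, to certify the opposite event, that some equilibrium is lost. For the set of all generalized equilibria it can fail completely in that role. For $n\ge4$, the best bound on the loss probability that it supports has order $\min\{1,(s\ln K+s^{\lfloor n/2\rfloor})/K\}$. Counting the connected components of the equilibrium set as well restores a nearly linear bound. All lower bounds hold in one strongly monotone game per dimension.
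\end{abstract}

\section{Introduction}
Generalized Nash equilibrium problems describe selfish agents who share constraints \cite{FK}. When these constraints are uncertain and known only through data, the scenario approach \cite{CC,CGR} enforces the observed ones and bounds the probability that a solution violates the next. Such bounds are available for a single equilibrium \cite{PC,FM}, for a region around it \cite{PFM24}, and for the whole feasible set \cite{PFM20}.

Fabiani, Margellos and Goulart \cite{FMG} certify an entire set of equilibria; see also \cite{FMG22}. They count the samples whose boundary meets the set of variational equilibria of a monotone game, and convert this count into a bound on the probability that a new sample destroys an equilibrium. They also observe that a new sample could \emph{add} equilibria \cite[Fig.~1]{FMG}, and their assumptions exclude this.

Outside those assumptions, new equilibria are a practical concern. Suppose a regulator has checked that every equilibrium of the sampled game is safe, or efficient. The check remains valid if equilibria disappear, and can be invalidated only if one appears. We therefore ask how likely this is, and what the count in \cite{FMG} certifies when equilibria can both appear and disappear.

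Existing scenario theory gives little information on creation. The results in \cite{CGR,CG23,Cal} use a subsample that determines which new observations are accepted. However, whether a new constraint creates an equilibrium depends also on samples that touch no equilibrium, since these may cut the candidate off. One can use a subsample that reproduces the feasible set, as in \cite{PFM20}, but it can be larger than the count by a factor of almost $K$ (Remark~\ref{rem:facets}).

The closest ideas come from statistics. The Good--Turing rule estimates the probability of a new species from the number of species seen once \cite{Good,MS}. Extensions to other data-dependent events appear in \cite{Mau,CDH,FKRTT}. In a game, a new equilibrium may be created jointly by the new sample and $n-1$ old ones, and removed by any other sample. The set of samples that would create one thus neither grows nor shrinks monotonically with the data.

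Our contributions are as follows.
\begin{itemize}
\item We prove that the count of \cite{FMG} certifies the creation probability, with leading constant one, for both generalized and variational equilibria of possibly non-monotone games (\S III-A). We know of no earlier certificate designed for this event.
\item We bound the loss probability in terms of the count and the number of connected components of the equilibrium set (\S III-B). Both can be computed by linear programming (\S IV).
\item We determine the best certificates that the count supports for the set of all generalized equilibria, to second order for creation and up to constants for loss (\S V). In particular, the loss probability can tend to one while the bound of \cite{FMG}, evaluated at the count, tends to zero.
\end{itemize}

\paragraph{Notation.} We write $[K]\coloneqq\{1,\dots,K\}$, $\one$ for the vector of ones, $\ind$ for an indicator, and $y_+\coloneqq\max\{y,0\}$. The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on the sizes $n$, $m$, $m_0$ introduced below.

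\section{Mathematical setup and problem statement}
\subsection{Scenario-based game}
There are $N\ge2$ players. Player $i$ chooses $x_i$ in a polytope $\mc X_i\subset\R^{n_i}$ to minimize
\[
J_i(x)=\tfrac12x_i^\top Q_ix_i+\Big(\tfrac1N\sum_{j\ne i}C_{i,j}x_j+q_i\Big)^{\!\top}x_i,\qquad Q_i\succcurlyeq0 .
\]
Let $n\coloneqq\sum_in_i$, and let $\mc X\coloneqq\prod_i\mc X_i$ be described by $m_0$ linear inequalities. The game mapping $F$, with blocks $F_i\coloneqq\nabla_{x_i}J_i$, is affine. We do not assume that it is monotone.

A sample $\delta$, drawn from an unknown law $\prob$, imposes the shared constraint $\mc X_\delta\coloneqq\{x\mid A(\delta)x\le b(\delta)\}$, which consists of $m$ inequalities, or \emph{rows}. Given samples $\delta^{(k)}$ and a finite set $S$ of indices, put $\mc X_S\coloneqq\mc X\cap\bigcap_{k\in S}\mc X_{\delta^{(k)}}$. A point $x\in\mc X_S$ is a \emph{generalized Nash equilibrium} (GNE) if no player can lower their cost by a unilateral move within $\mc X_S$. It is a \emph{variational} equilibrium (v-GNE) if $F(x)^\top(y-x)\ge0$ for all $y\in\mc X_S$.

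We denote by $\Omega(S)$ the set of all GNE, and write $\Omega_K\coloneqq\Omega([K])$ for $K$ independent samples. Everything in \S II--IV also holds when $\Omega(S)$ is the set of v-GNE.

\subsection{Creation, loss and shaping samples}
\begin{definition}
The \emph{creation probability} and the \emph{loss probability} are
\[
W_K\coloneqq\prob\{\delta^{(K+1)}\mid\Omega_{K+1}\not\subseteq\Omega_K\},\qquad
V_K\coloneqq\prob\{\delta^{(K+1)}\mid\Omega_K\not\subseteq\Omega_{K+1}\},
\]
where the first $K$ samples are held fixed.
\end{definition}

\begin{definition}
A sample is \emph{active} at a feasible point if one of its rows holds there with equality. The set of \emph{shaping samples} $T(S)$ consists of the indices in $S$ whose sample is active at some point of $\Omega(S)$. We set $s_K\coloneqq|T([K])|$.
\end{definition}

For v-GNE, $s_K$ is the quantity counted by \cite[Alg.~1]{FMG}. The equilibrium sets in that paper are nested, so that $W_K=0$ and $V_K$ is the violation probability studied there. We seek distribution-free bounds on $W_K$ and $V_K$ in terms of $s_K$.

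The relation $x\in\Omega(S)$ is semialgebraic in $x$ and the coefficients of the rows. Hence these quantities are measurable, and the selection used in the proof of Theorem~\ref{th:gain} can be taken measurable.

\subsection{Two properties of equilibria}
\begin{lemma}\label{lem:basic}
\textup{(i)} If $S\subseteq U$, then $\Omega(S)\cap\mc X_U\subseteq\Omega(U)$.

\textup{(ii)} For every $x\in\Omega(S)$ there is $B\subseteq S$ such that $|B|\le n$, all samples in $B$ are active at $x$, and $x\in\Omega(B)$.
\end{lemma}
\begin{proof}
Let $\mc A$ be the set of normals $a$ of the local and sampled rows $a^\top x\le b$ that are tight at $x\in\mc X_S$, and let $a_i$ be the $i$-th block of $a$. The players' problems are convex and linearly constrained. Hence $x$ is a GNE, respectively a v-GNE, if and only if
\begin{equation}\label{eq:kkt}
-F_i(x)\in\operatorname{cone}\{a_i\mid a\in\mc A\}\ \text{ for all }i,\qquad\text{respectively}\qquad -F(x)\in\operatorname{cone}\mc A .
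\end{equation}
Enlarging $\mc A$ preserves \eqref{eq:kkt}, which gives (i). By Carath\'eodory's theorem for cones, $n_i$ rows suffice for player $i$ in the first condition, and $n$ rows suffice in the second. Let $B$ consist of the samples that supply these rows.
\end{proof}

By (i), $V_K=\prob\{\delta\mid\Omega_K\not\subseteq\mc X_\delta\}$.

\section{Probabilistic certificates for the set of equilibria}
\subsection{Creation of equilibria}
We estimate the $j$-th moment of $W_K$ by drawing $j$ additional samples and using exchangeability, in the tradition of \cite{CS}. This leads to a deterministic counting problem.

\begin{definition}
Fix integers $s\ge0$, $j\ge1$ and samples indexed by $U=[K+j]$. A set $G\subseteq U$ of size $j$, with complement $S\coloneqq U\setminus G$, is \emph{fertile} if $|T(S)|\le s$ and, for every $k\in G$, some point of $\mc X_U$ belongs to $\Omega(S\cup\{k\})\setminus\Omega(S)$.
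\end{definition}

The next proof adapts the search-tree count of minimal transversals of a hypergraph with small edges; see, e.g., \cite{Dam}.

\begin{lemma}\label{lem:count}
There are at most $\binom{s+nj}{j}$ fertile sets.
\end{lemma}
\begin{proof}
Let $\mc H$ be the family of sets $B\subseteq U$ with $|B|\le n$ whose samples are all active at a common point of $\Omega(B)\cap\mc X_U$. This family does not depend on $G$. A fertile set $G$ has two properties.
\begin{enumerate}
\item[(a)] If $B\in\mc H$ and $B\cap G=\emptyset$, then $B\subseteq T(S)$. Indeed, the point associated with $B$ lies in $\Omega(S)$ by Lemma~\ref{lem:basic}(i).
\item[(b)] For every $k\in G$ there is $B\in\mc H$ with $B\cap G=\{k\}$. Indeed, take $x\in\mc X_U$ in $\Omega(S\cup\{k\})\setminus\Omega(S)$, and let $B\subseteq S\cup\{k\}$ be given by Lemma~\ref{lem:basic}(ii). Then $B\in\mc H$. If $k\notin B$, Lemma~\ref{lem:basic}(i) would give $x\in\Omega(S)$.
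\end{enumerate}

Fix an order on $\mc H$. We identify $G$ by questions of the form ``is $k\in G$?''. As long as fewer than $j$ answers have been positive, take the first $B\in\mc H$ that contains an index not yet asked about and no index already known to be in $G$. Ask about all its remaining indices, in increasing order. Such a $B$ exists, by (b) applied to an element of $G$ not yet found.

At most $j$ rounds produce a positive answer, and they use at most $nj$ questions. In any other round $B\cap G=\emptyset$, so by (a) the questions concern elements of $T(S)$. No index is asked about twice, so these rounds use at most $s$ questions in total. The sequence of answers, padded with negative ones, is thus a binary word of length $s+nj$ with exactly $j$ positive entries. The procedure is deterministic, so this word determines $G$.
\end{proof}

Fertility requires that no additional sample cut off the equilibrium created by another. To control this we use a form of the Moon--Moser inequality \cite{MM}, whose short proof we include.

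\begin{lemma}\label{lem:mm}
Let $\mc C$ be a set of samples with $\prob(\mc C)=w$, carrying a symmetric measurable relation called compatibility. Let $p_i$ be the probability that $i$ independent samples lie in $\mc C$ and are pairwise compatible. If $v\ge0$ and $p_2\ge w(w-2v)$, then $p_j\ge(w-2(j-1)v)_+^j$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Assume $w>2(j-1)v$. Consider a compatible $i$-tuple, $i\ge2$, and some $\delta\in\mc C$. Among the $i$ subtuples of length $i-1$, the sample $\delta$ extends all if it extends the whole tuple, and at most one otherwise. Let $f$ be the probability that a new sample extends a given compatible $(i-1)$-tuple. Integration over compatible tuples gives
\[
i\int f^2\le wp_i+(i-1)p_{i+1}.
\]
Since $\int f=p_i$, the Cauchy--Schwarz inequality gives $\int f^2\ge p_i^2/p_{i-1}$. As long as $p_i>0$, the ratios $\rho_i\coloneqq p_i/p_{i-1}$ therefore satisfy $(i-1)\rho_{i+1}\ge i\rho_i-w$. Starting from $p_1=w$ and $\rho_2\ge w-2v$, induction yields $\rho_i\ge w-2(i-1)v>0$ for $2\le i\le j$. Multiplying these bounds proves the claim.
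\end{proof}

\begin{theorem}\label{th:gain}
For every game, every $\prob$ and all integers $K\ge1$, $s\ge0$,
\begin{equation}\label{eq:mean}
\E\big[W_K\,\ind\{s_K\le s\}\big]\le\frac{s+n}{K+1}.
\end{equation}
Moreover, fix $\beta\in(0,1)$, let $L\coloneqq\ln(2/\beta)$ and $\Lambda\coloneqq2\log_2\big(4(2mK+1)^n/\beta\big)$, and define
\begin{equation}\label{eq:epsW}
\varepsilon_W(s,\beta)\coloneqq\min_{j=1,2,\dots}\Big\{e^{L/j}\,\frac{s+nj}{K+j}+\frac{2(j-1)\Lambda}{K}\Big\}.
\end{equation}
Then $\prob^K\{s_K\le s,\ W_K>\varepsilon_W(s,\beta)\}\le\beta$, and
\begin{equation}\label{eq:simple}
K\varepsilon_W(s,\beta)\le s+5\sqrt{s\Lambda L}+4\Lambda L .
\end{equation}
\end{theorem}
\begin{proof}
Draw $K+j$ independent samples, and let $\mc F_j$ be the event that $\{K+1,\dots,K+j\}$ is fertile. Exchangeability and Lemma~\ref{lem:count} give
\begin{equation}\label{eq:fert}
\prob^{K+j}(\mc F_j)\le\min\Big\{1,\binom{s+nj}{j}\Big/\binom{K+j}{j}\Big\}\le\Big(\frac{s+nj}{K+j}\Big)^j .
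\end{equation}
For $j=1$ this is \eqref{eq:mean}.

Put $v\coloneqq\Lambda/K$, and let $\mc E$ be the event that $\prob\{\delta\mid x\notin\mc X_\delta\}\le v$ for all $x\in\mc X_{[K]}$. We use the $\epsilon$-net theorem \cite{BEHW}: if a class of events induces at most $\Pi$ subsets on any $2K$ points and $Kv\ge8$, then $K$ independent samples miss some member of probability greater than $v$ with probability at most $2\Pi\,2^{-Kv/2}$. The points of $\R^n$ realize at most $\sum_{i\le n}\binom{2mK}{i}\le(2mK+1)^n$ membership patterns in $2mK$ closed halfspaces. Also $\Lambda\ge8$, because $n\ge2$. Applied to the events $\{\delta\mid x\notin\mc X_\delta\}$, $x\in\R^n$, the theorem gives $\prob^K(\mc E)\ge1-\beta/2$.

Now fix the first $K$ samples, and suppose that $\mc E$ holds and $s_K\le s$. Let $\mc C$ be the set of samples that create an equilibrium, so $\prob(\mc C)=W_K$. For each $\delta\in\mc C$ select a new equilibrium $x(\delta)\in\mc X_{[K]}\cap\mc X_\delta$. Call $\delta,\delta'\in\mc C$ compatible if $x(\delta)\in\mc X_{\delta'}$ and $x(\delta')\in\mc X_\delta$. By $\mc E$, the incompatible pairs in $\mc C^2$ have probability at most $2vW_K$. If the $j$ additional samples lie in $\mc C$ and are pairwise compatible, then $\mc F_j$ occurs. Lemma~\ref{lem:mm} and \eqref{eq:fert} therefore yield
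\[
\E\Big[\ind\{\mc E,\ s_K\le s\}\,\big(W_K-2(j-1)v\big)_+^j\Big]\le\Big(\frac{s+nj}{K+j}\Big)^j .
\]
Apply Markov's inequality with the $j$ that attains the minimum in \eqref{eq:epsW}. The event $\{\mc E,\ s_K\le s,\ W_K>\varepsilon_W(s,\beta)\}$ has probability at most $e^{-L}=\beta/2$. Adding the probability that $\mc E$ fails proves the tail bound.

For \eqref{eq:simple}, take $j=\lceil L+\sqrt{sL/\Lambda}\,\rceil$. Then $e^{L/j}\le1+2L/j$, so
\[
K\varepsilon_W(s,\beta)\le s+2sL/j+n+2nL+(2\Lambda+n)(j-1).
\]
The claim follows from $n\le\Lambda/3$ and $L\ge\ln2$.
\end{proof}

\begin{remark}\label{rem:post}
Since $\sum_{s\ge0}1/((s+1)(s+2))=1$, a union bound gives the a-posteriori form: with confidence $1-\beta$,
\[
W_K\le\varepsilon_W\Big(s_K,\frac{\beta}{(s_K+1)(s_K+2)}\Big).
\]
This also bounds the probability that any property verified on all of $\Omega_K$ fails somewhere on $\Omega_{K+1}$. The costs enter the proof only through Lemma~\ref{lem:basic}. Subject to measurability, they may be any functions that are convex and continuously differentiable in the player's own variable.
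\end{remark}

\subsection{Loss of equilibria}
The shaping samples need not reproduce $\Omega_K$, since another sample may remove a whole connected component without touching what remains. We show that this is the only obstruction.

Let $\phi(s)$ be the largest number of nonempty faces of a polytope in $\R^n$ described by at most $m_0+ms$ inequalities. The upper bound theorem \cite{McM} gives $\phi(s)=O((s+1)^{\lfloor n/2\rfloor})$.

\begin{lemma}\label{lem:comp}
Let $T=T(S)$. Then $\Omega(T)$ has at most $\phi(|T|)$ connected components, and $\Omega(S)$ is a union of some of them.
\end{lemma}
\begin{proof}
For a nonempty face $\Phi$ of $\mc X_T$, let $\Omega_\Phi$ be the set of $x\in\Phi$ that satisfy \eqref{eq:kkt} using only the rows that are tight on all of $\Phi$. Since $F$ is affine, $\Omega_\Phi$ is a convex polytope, and it is contained in $\Omega(T)$. Every equilibrium lies in $\Omega_\Phi$ for the face whose relative interior contains it. This proves the first claim.

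By Lemma~\ref{lem:basic}, $\Omega(S)=\Omega(T)\cap\mc X_S$, which is closed in $\Omega(T)$. No sample in $S\setminus T$ is active on $\Omega(S)$. Hence $\Omega(S)$ is also the set of points of $\Omega(T)$ that satisfy all rows of those samples strictly, which is open in $\Omega(T)$.
\end{proof}

Let $c_K$ be the number of connected components of $\Omega_K$. The union bound of \cite{CGR} now applies, with the list of surviving components as side information.

\begin{theorem}\label{th:loss}
For $\beta\in(0,1)$ and integers $0\le s<K$, $c\ge0$, let
\[
\varepsilon_V(s,c,\beta)\coloneqq\frac{s\ln(K+1)+\min\{c\ln(1+\phi(s)),\ \phi(s)\ln2\}+\ln(1/\beta)}{K-s}.
\]
For every game and every $\prob$, we have $\prob^K\{s_K\le s,\ c_K\le c,\ V_K>\varepsilon_V(s,c,\beta)\}\le\beta$. For $c=\phi(s)$, the condition $c_K\le c$ can be omitted.
\end{theorem}
\begin{proof}
There are at most $(K+1)^s$ sets $T\subseteq[K]$ with $|T|\le s$. Fix one and condition on its samples. There are at most $\min\{(1+\phi(s))^c,2^{\phi(s)}\}$ unions of at most $c$ components of $\Omega(T)$. If such a union $Y$ has $\prob\{\delta\mid Y\not\subseteq\mc X_\delta\}>\epsilon$, it satisfies all the samples outside $T$ with probability at most $e^{-\epsilon(K-s)}$. By Lemma~\ref{lem:comp}, $\Omega_K$ is one of these unions for $T=T([K])$, and it satisfies all the samples. Summing over $T$ and $Y$ proves the bound. The same lemma gives $c_K\le\phi(s_K)$.
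\end{proof}

An a-posteriori form follows as in Remark~\ref{rem:post}. At fixed confidence it gives $V_K=O((s_K+c_K)\ln K/K)$.

\section{Computational aspects}
The sets $\Omega_\Phi$ from the proof of Lemma~\ref{lem:comp}, formed for the faces of $\mc X_{[K]}$, provide both counts. A related polyhedral description for scalar players is given in \cite{Dre}.

Testing whether $\Omega_\Phi\ne\emptyset$ is a linear feasibility problem in $x$ and the multipliers of \eqref{eq:kkt}. A sample is shaping exactly when one of its rows is tight on a face that passes this test. Since the sets $\Omega_\Phi$ are compact and convex, $c_K$ is the number of components of the intersection graph of the nonempty ones. Once the faces are listed, $s_K$ thus requires at most $\phi(K)$ linear programs, and $c_K$ at most $\phi(K)^2$. This is polynomial in $K$ for fixed $n$.

\section{Illustrative examples and optimality of the bounds}
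In this section $\Omega$ is the set of all GNE. Both examples use the game with $n$ scalar players and
\begin{equation}\label{eq:game}
\mc X_i=[0,1],\qquad J_i(x)=\tfrac12x_i^2-2x_i .
\end{equation}
Its game mapping is strongly monotone, and every player wants to increase their variable. Say that a sampled row $a^\top x\le b$ \emph{blocks} player $i$ at $x$ if it is tight and $a_i>0$. A feasible point is a GNE if and only if every player with $x_i<1$ is blocked.

For $\sigma,\tau\in[\frac13,\frac23]$ and $z=(z',z'')\in[0,1]^2$, define
\[
\psi_{\sigma,\tau}(z)\coloneqq\Big(1-\frac{\sigma+\tau}2\Big)z'+\frac{\sigma+\tau}2\,z''-\frac{\sigma+\tau}2+\sigma\tau,\qquad\psi_\tau\coloneqq\psi_{\tau,\tau}.
\]
These functions increase in both coordinates, and $\psi_\tau(z)\ge\frac19$ if either coordinate equals one. With $\gamma(\xi,\xi')\coloneqq(\xi\xi',(1-\xi)(1-\xi'))$, direct expansion gives
\begin{equation}\label{eq:psi}
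\psi_{\sigma,\tau}(\gamma(\xi,\xi))=(\xi-\sigma)(\xi-\tau),\qquad\psi_\tau(\gamma(\xi,\xi'))=(\tau-\xi)(\tau-\xi').
\end{equation}
Players who appear in no row play $1$ and are omitted from the notation. Rows can be repeated to increase $m$.

\subsection{A game that contains the species problem}
Let $n\ge3$, $z\coloneqq(x_1,x_2)$ and $\zeta\coloneqq x_3-(x_1+x_2)/4$. Take any distribution on finitely many species, and assign them disjoint intervals $[\alpha_i,\omega_i]\subset[\frac13,\frac23]$ of positive length. A sample consists of a random species $i$ and a uniform point $\tau\in(\alpha_i,\omega_i)$. It imposes the four rows
\begin{equation}\label{eq:species}
\psi_{\alpha_i,\tau}(z)\ge0,\qquad\psi_{\tau,\omega_i}(z)\ge0,\qquad\zeta\le10\,\psi_\tau(z),\qquad-4\zeta\le\psi_\tau(z).
\end{equation}

\begin{proposition}\label{prop:species}
Almost surely, $s_K$ is the number of species observed exactly once, and $W_K$ is the total probability of the unobserved species.
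\end{proposition}
\begin{proof}
When tight, the first two rows block nobody, the third blocks only player~3, and the fourth blocks exactly players 1 and 2. The function $\psi_\tau$ is a strict convex combination of $\psi_{\alpha_i,\tau}$ and $\psi_{\tau,\omega_i}$. Hence the first two rows imply $\psi_\tau(z)\ge0$, with equality only at $z=\gamma(\tau,\tau)$. The point $\one$ satisfies all rows strictly and is a GNE.

Let $x\ne\one$ be a GNE. If $x_3=1$, then $\zeta>0$ and no fourth row is tight, which forces $x=\one$. So $x_3<1$, and $\zeta=10\psi_\tau(z)\ge0$ for some sampled $\tau$. Then $\psi_\tau(z)\le\frac1{10}$, so $x_1,x_2<1$ and some fourth row is tight. This gives $\zeta\le0$. Therefore $\zeta=0$ and $z=\gamma(\tau,\tau)$; call this point $x(\tau)$. Conversely, $x(\tau)$ is a GNE whenever it is feasible, because its own sample blocks all three players.

Almost surely the sampled values of $\tau$ are distinct. By \eqref{eq:psi}, $x(\tau)$ strictly satisfies all rows of a sample of another species, and violates one of the first two rows of any other sample of its own species. Thus $\Omega_K$ consists of $\one$ and one point for each species seen once, at which only the corresponding sample is active. The same description of $\Omega_{K+1}$ shows that a new sample creates an equilibrium exactly when its species is new.
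\end{proof}

\begin{remark}\label{rem:facets}
Take $\lceil K/(2\ln K)\rceil$ equally likely species. With probability tending to one, each is seen at least twice. Then $s_K=0$, and Theorem~\ref{th:gain} with $j=1$ certifies $W_K\le2n/(\beta K)$. By contrast, a subsample that reproduces the feasible set must contain every species, so a bound based on its size is of order at least $1/\ln K$.
\end{remark}

\subsection{A game with many isolated equilibria}
Let $n\ge4$, $r\coloneqq\lfloor n/2\rfloor$ and $z_i\coloneqq(x_{2i-1},x_{2i})$, with $i$ taken modulo $r$. Fix an integer $t\ge1$, and put $\kappa\coloneqq1/(3t)$ and $\tau_h\coloneqq\frac13+h\kappa$ for $h=0,\dots,t$. Each sample is a single row of one of two kinds.
\begin{itemize}
\item A \emph{wall} of class $(i,h)$ is the row $\psi_{\tau_h}(z_i)\ge\eta\,(y_{i,h}+u)$. Here $\eta>0$ is a small constant, $u$ is uniform on $[0,1]$, and $y_{i,h}$ is the first coordinate of $z_{i+1}$ for even $h$ and the second for odd $h$.
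\item The \emph{cutter} $\mathbf h\in[t]^r$ is the row $\sum_{i=1}^r(\psi_{\tau_{h_i-1}}+\psi_{\tau_{h_i}})(z_i)\ge\kappa^2$.
\end{itemize}
The walls form a slightly perturbed product of polygons, in the spirit of deformed products \cite{AZ}. All $r(t+1)$ classes of walls are equally likely, and each cutter has probability $\pi$. Let $Z$ be the number of cutters that are not drawn.

\begin{proposition}\label{prop:walls}
Let $\eta$ be small enough, depending on $r$ and $t$. Almost surely on the event that every class of walls is drawn,
\[
s_K\le\min\{r(t+1),\,2rZ\}\qquad\text{and}\qquad V_K\ge\pi Z .
\]
\end{proposition}
\begin{proof}
In each class only the wall with the largest $u$, which is almost surely unique, can be tight at a feasible point. We keep only these walls. A tight wall blocks only the owner of $y_{i,h}$, and cutters block nobody. The point $\one$ is a GNE at which no sample is active.

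For $\mathbf h\in[t]^r$, turn the $2r$ walls $(i,h_i-1)$ and $(i,h_i)$, $i\in[r]$, into equations. For $\eta=0$ this system is nonsingular, with solution $z_i=\gamma(\tau_{h_i-1},\tau_{h_i})\in(0,1)^2$. By \eqref{eq:psi}, every other wall has slack at least $2\kappa^2$ there, and the left side of cutter $\mathbf h'$ equals $2\kappa^2\|\mathbf h-\mathbf h'\|^2$. Hence for small $\eta$, uniformly in the values of $u$, the system has a unique solution $x^{\mathbf h}\in(0,1)^{2r}$. It violates cutter $\mathbf h$, and strictly satisfies the other cutters and the other walls. All $2r$ players are blocked there. So $x^{\mathbf h}$ is a GNE exactly when cutter $\mathbf h$ is not drawn.

Conversely, let $x\ne\one$ be a GNE, and assume $2\eta<\kappa^2$. Some wall $(i,h)$ is tight, so $\psi_{\tau_h}(z_i)\le2\eta<\frac19$ and both coordinates of $z_i$ are below one. They must be blocked by two walls on $z_{i-1}$ whose indices have opposite parity. Going around the cycle, every pair $z_i$ has two tight walls, with indices $h<h'$ say. If $h'>h+1$, then, since $\tau\mapsto\psi_\tau(z_i)$ is a monic quadratic,
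\[
\psi_{\tau_{h+1}}(z_i)\le2\eta-(\tau_{h+1}-\tau_h)(\tau_{h'}-\tau_{h+1})\le2\eta-\kappa^2<0,
\]
contrary to feasibility. Thus the indices are consecutive, and $x=x^{\mathbf h}$ for some $\mathbf h$.

Therefore $\Omega_K$ consists of $\one$ and $Z$ other points. Each of the latter has exactly $2r$ active samples, all of them kept walls, and violates its own cutter. Both bounds follow.
\end{proof}

\begin{remark}
Take $n=4$ and $t=\lceil\sqrt{K\ln K}\,\rceil$, and give the walls total probability $1/\ln K$. With probability tending to one, all classes are drawn. Since $Z\ge t^2-K$, we then have
\[
s_K=O(\sqrt{K\ln K})\qquad\text{and}\qquad V_K\ge(1-1/\ln K)^2 .
\]
For fixed $\beta$ split evenly, the level $\varepsilon(s_K)$ of \cite[Th.~1]{FMG} is $O((s_K+1)\ln K/K)$ and tends to zero. Counting shaping samples, as is done there for v-GNE, therefore does not extend to all GNE. This is consistent with \cite{CGR}, because here the shaping samples do not reproduce $\Omega_K$.
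\end{remark}

\subsection{The best certificates based on the count}
Given $n,m,K,\beta$, let $\varepsilon_W^\star(s)$ be the infimum of the levels $\epsilon\ge0$ such that $\prob^K\{s_K\le s,\ W_K>\epsilon\}\le\beta$ for all games with $\mc X=[0,1]^n$ and all $\prob$. Define $\varepsilon_V^\star(s)$ in the same way, with $V_K$ in place of $W_K$.

\begin{theorem}\label{th:opt}
Fix $n$ and $m$, let $K$ be sufficiently large, and put $\lambda\coloneqq\ln K$ and $L\coloneqq\ln(2/\beta)$.
\begin{enumerate}
\item[\textup{(i)}] If $n\ge3$, $m\ge4$, $0\le s\le\sqrt K$ and $K^{-1/6}\le\beta\le\lambda^{-10}$, then
\[
K\varepsilon_W^\star(s)-s\ \asymp\ \sqrt{sL\lambda}+\frac{L\lambda}{\ln R},\qquad\text{where }R\coloneqq2+\frac{L\lambda}{s+L}.
\]
\item[\textup{(ii)}] If $n\ge4$, $m\ge1$, $n\le s\le K$ and $1/K\le\beta\le1/10$, then
\[
\varepsilon_V^\star(s)\ \asymp\ \min\Big\{1,\ \frac{s\ln K+s^{\lfloor n/2\rfloor}}{K}\Big\}.
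\]
\end{enumerate}
The upper bounds are attained by Theorems~\ref{th:gain} and~\ref{th:loss}. The lower bounds hold already for the game \eqref{eq:game}.
\end{theorem}

\begin{proof}
\emph{Upper bound in \textup{(i)}.} In the stated range, $10\ln\lambda\le L\le\lambda$, $\Lambda=O(\lambda)$ and $R\le2+\lambda$. If $s\ge L\lambda$, use \eqref{eq:simple}. If $s<L\lambda$, then $R\ge\frac52$, and hence
\begin{equation}\label{eq:small}
s+L=O(L\lambda/R),\qquad\sqrt{sL\lambda}=O(L\lambda/\sqrt R)=O(L\lambda/\ln R).
\end{equation}
Take $j=\lceil2L/\ln R\rceil=O(L/\ln R)$ in \eqref{eq:epsW}. Then $e^{L/j}\le\sqrt R$, and
\[
K\varepsilon_W(s,\beta)=O\big(\sqrt R\,(s+L)+j\lambda\big)=O(L\lambda/\ln R).
\]

\emph{Lower bound in \textup{(i)}.} Put $\mu\coloneqq\lambda/5$, $\theta\coloneqq(s+L/4)/\mu$ and $D\coloneqq\lceil\theta e^\mu\rceil$. In Proposition~\ref{prop:species}, take $D$ rare species of probability $\mu/K$ each, and one common species. The rare species have total probability $O(K^{-3/10})$. Let $Z_0$ and $Z_1$ count those seen zero times and once. Outside an event of exponentially small probability, $KW_K=\mu Z_0$ and $s_K=Z_1$.

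A binomial law with success probability $p$ is within total variation distance $p$ of the Poisson law with the same mean \cite{BH}. Consequently, multinomial counts in categories of total probability $p$ are within distance $p$ of independent Poisson variables. Apply this first to the counts of the rare species. Apply it again to the resulting $D$ independent counts, which equal $0$ and $1$ with probabilities $e^{-\mu}$ and $\mu e^{-\mu}$. Allowing for the rounding in $D$, the pair $(Z_0,Z_1)$ is within distance
\[
D\mu/K+2(1+\mu)e^{-\mu}=O(K^{-1/5}\lambda)=o(\beta)
\]
of independent Poisson variables $(Y_0,Y_1)$ with means $\theta$ and $s+L/4$. A Poisson variable with integer mean $s$ has median $s$, so $\Pr\{Y_1\le s\}\ge\frac12e^{-L/4}$.

We claim that, with probability at least $e^{-L/2}$,
\begin{equation}\label{eq:dev}
\mu(Y_0-\theta)\gtrsim\sqrt{sL\lambda}+L\lambda/\ln R .
\end{equation}
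For $k\ge1$, the bounds $k!\le e\sqrt k\,(k/e)^k$ and $\ln y\le y-1$ give
\begin{equation}\label{eq:pmf}
\Pr\{Y_0=k\}\ge e^{-(k-\theta)^2/\theta}/(e\sqrt k).
\end{equation}

If $\theta\ge L$, sum \eqref{eq:pmf} over $\frac14\sqrt{\theta L}<k-\theta\le\frac12\sqrt{\theta L}$. For large $L$ the sum exceeds $e^{-L/2}$. Since $\mu\sqrt{\theta L}\ge\max\{\sqrt{sL\mu},\mu L\}$, this gives \eqref{eq:dev}.

If $\theta<L$, let $k\coloneqq\lfloor\theta\rfloor$ and $d\coloneqq\lfloor L/(4\ln(2L/\theta))\rfloor$. We have $2<2L/\theta\le\min\{2\lambda,R^2\}$, so $2\le d\le L$ and $d-1\gtrsim L/\ln R$. By \eqref{eq:pmf}, or directly if $k=0$, $\Pr\{Y_0=k\}\ge e^{-2}/\sqrt L$. Hence
\[
\Pr\{Y_0=k+d\}\ge\Pr\{Y_0=k\}\Big(\frac{\theta}{2L}\Big)^d\ge\frac{e^{-2-L/4}}{\sqrt L}\ge e^{-L/2}.
\]
On this event $Y_0-\theta>d-1$. Since $s<L\lambda$, \eqref{eq:small} gives \eqref{eq:dev} in this case too.

As $\mu\theta\ge s$, we conclude that $s_K\le s$ and $KW_K-s\gtrsim\sqrt{sL\lambda}+L\lambda/\ln R$ hold together with probability at least $\frac12e^{-3L/4}-o(\beta)>\beta$.

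\emph{Upper bound in \textup{(ii)}.} For $s\le K/2$, use Theorem~\ref{th:loss} with $c=\phi(s)$. Otherwise use $V_K\le1$.

\emph{Lower bound in \textup{(ii)}.} We apply Proposition~\ref{prop:walls} twice. In both cases $t=O(\sqrt K)$ and the walls have total probability at least $\frac12$, so all classes are drawn with probability $1-o(1)$.

First take $t=\lfloor\min\{s/r-1,(K/2)^{1/r}\}\rfloor\ge1$ and $\pi=1/K$. Then $r(t+1)\le s$. Since $Z\le t^r$ and $\E Z\ge t^r/3$, we have $Z\ge t^r/6$ with probability at least $\frac15$. Thus $\varepsilon_V^\star(s)\gtrsim\min\{1,s^r/K\}$. As $r\ge2$, this suffices when $s\ge\ln K$.

If $s<\ln K$, take $t=\lceil K^{1/(2r)}\rceil$ and $\nu\coloneqq\lfloor s/(2r)\rfloor\ge1$. Choose $\pi$ so that $\E Z=t^r(1-\pi)^K=\nu/2$. Then $K\pi\asymp\ln K$ and $t^r\pi=o(1)$. From $1-2\pi\le(1-\pi)^2$ we get $\E[Z(Z-1)]\le(\E Z)^2$, and therefore
\[
\E\big[Z\,\ind\{Z\le\nu\}\big]\ge\E Z-\E[Z(Z-1)]/\nu\ge\nu/4 .
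\]
It follows that $\nu/8\le Z\le\nu$ with probability at least $\frac18$. If also all classes are drawn, then $s_K\le2r\nu\le s$ and $V_K\ge\pi\nu/8\gtrsim s\ln K/K$. Since $\frac18-o(1)>\beta$, the two lower bounds together prove (ii).
\end{proof}

\section{Conclusion and Outlook}
The number of samples that shape an equilibrium set always certifies that new equilibria are unlikely to appear. In the range of Theorem~\ref{th:opt}(i), it does so as accurately in any game as the number of singletons does in the worst case of the species problem. As a certificate against losing a GNE it is much weaker for $n\ge4$, where its worst-case level is already a constant at $s\asymp K^{1/\lfloor n/2\rfloor}$. The number of connected components supplies the missing information.

Our optimality statements concern fixed $n$ and large $K$. We have not determined the best dependence of the creation margin on $n$, or whether the margin can be reduced when each sample has fewer than four rows.

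\end{document}
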